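# Smooth cuts on nearly round spheres: polynomially many samples, exponentially many statistical queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Narayanan and Niyogi bounded the number of samples needed to learn a smooth decision boundary on a $d$-dimensional manifold, and left the algorithmic problem open. We show that the two problems are exponentially far apart in the statistical query model. On an unknown, nearly round $d$-sphere of bounded condition number in $\mathbb R^{O(d)}$, with nearly uniform data, every cut of bounded condition number can be learned to fixed accuracy from $d^{O(1)}$ samples. Yet learning just the equator takes $2^{\Omega(d)}$ statistical queries or exponentially small tolerance, even if the manifold is known up to rotation. Assuming that noisy tensor sensing is hard, we also rule out all polynomial-time learners.

## 1 Introduction

The manifold hypothesis is meant to explain why learning from high dimensional data is feasible. Such an explanation has to account for computation as well as for sample size. We study both for classification with a smooth class boundary, in the setting of Narayanan and Niyogi [13]. All manifolds below are smooth, compact and without boundary.

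**Definition 1 (Condition number)** *The condition number $c(\mathcal M)$ of a submanifold $\mathcal M\subset\mathbb R^m$ is the reciprocal of its reach. By [8, Theorem 4.18],*
$$c(\mathcal M)=\sup_{z\ne z'\in\mathcal M}\frac{2\,\mathrm{dist}(z'-z,T_z\mathcal M)}{|z'-z|^2}.\tag{1}$$

**Definition 2 (Smooth cuts)** *The class $\mathcal C_\tau$ consists of the $\pm1$ labelings of $\mathcal M$ that change sign exactly across a closed hypersurface $\Sigma\subset\mathcal M$ with $c(\Sigma)\le1/\tau$. We allow $\Sigma=\emptyset$.*

For distributions of bounded density, [13] bounds the sample complexity of $\mathcal C_\tau$ in terms of a packing number of $\mathcal M$, which is exponential in $d=\dim\mathcal M$. That paper suggests Gaussian kernel classifiers as a route to algorithms. This leads to the following question.

**Question:** When the geometry allows smooth cuts to be learned from few samples, can they be learned efficiently?

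We prove four results.

1. On an *unknown* bi-Lipschitz image of the sphere $S^d$ in $\mathbb R^m$, with bounded size, second derivatives and density, $\mathcal C_\tau$ can be learned from $m\,d^{O(1)}$ samples, for fixed $\tau$ and fixed accuracy (Theorem 10).

2. Statistical query algorithms need $2^{\Omega(d)}$ queries, or tolerance $2^{-\Omega(d)}$, for this task (Theorem 8). The bound is unconditional. It holds when $m=O(d)$, the metric and sectional curvatures are within one percent of those of the unit sphere, the density is at most $1.01$, and the cut is the equator. On the same instances, a Gaussian kernel classifier of any width needs exponential norm to have hinge risk below $0.99$.

3. Every manifold with a balanced smooth cut has a nearly isometric copy on which $N^{\Omega(1)}$ queries, or tolerance $N^{-\Omega(1)}$, are needed. Here $1/N$ bounds the mass of balls at the scale of the reach, and $N$ must exceed a fixed power of the new ambient dimension $m$. The bound on the condition numbers grows by a factor $O(\sqrt{\log m})$ (Theorem 12).

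4. If noisy rank-one tensor sensing is hard, no polynomial-time algorithm learns the equator of a nearly round sphere (Theorem 14).

The closest earlier work is by Kiani, Wang and Weber [10]. They prove that neural networks are hard to learn on manifolds of bounded condition number. Their examples wind through exponentially many orthants, and they show that positive Ricci curvature makes learning easy for fixed $d$. Aamari and Knop [1] study manifold estimation by statistical queries. Our examples have positive curvature and bounded intrinsic diameter, and the entire class of smooth cuts on them has polynomial sample complexity.

Hiding a moment-matching distribution by a random rotation is a method of Diakonikolas, Kane and Stewart [7], applied to generative networks in [5]. The task here is to match $\Omega(d)$ moments, to exponential accuracy, on a manifold of constant condition number. We use Gaussian random embeddings [2], the near-normality of random projections [6], and a second moment calculation of the kind made for tensor regression in [12]. The sample bound uses low-degree approximation, as do [11] and [4] for Gaussian and log-concave distributions, together with a covering argument that handles the unknown manifold.

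## 2 Preliminaries

Let $\sigma$ be the uniform probability measure on the unit sphere $S^d\subset\mathbb R^{d+1}$. Constants $C,c>0$ may change from line to line and never depend on a dimension.

**Definition 3 (Nearly round spheres)** *A smooth map $\Phi:S^d\to\mathbb R^m$ is $\Lambda$-regular if $|\Phi|\le\Lambda$, it is $\Lambda$-bi-Lipschitz for the Euclidean distances, and its second derivative along every unit speed great circle has norm at most $\Lambda$.*

*Let $\mathcal P$ be a probability measure on $\mathcal M=\Phi(S^d)$. The pair $(\Phi,\mathcal P)$ is $\eta$-round if:*

- *$\Phi$ is $6$-regular;*
- *the singular values of $D\Phi$ and the sectional curvatures of $\mathcal M$ lie in $[1-\eta,1+\eta]$;*
- *$\mathcal P$ has density at most $1+\eta$ with respect to both $\Phi_*\sigma$ and the uniform probability measure on $\mathcal M$.*

*Equatorial labels are given by $\Phi(x)\mapsto\operatorname{sign}\langle x,e\rangle$ for a unit vector $e$.*

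By (1) and Taylor's formula along great circles, the images of $S^d$ and of any equator under a $\Lambda$-regular map have condition number at most $\pi^2\Lambda^3/4$. For $\Lambda=6$ this is less than $600$.

**Definition 4 (Statistical queries [9])** *Let $D$ be a distribution on $\mathbb R^m\times\{\pm1\}$. A query of tolerance $s$ specifies a measurable function $\varphi$ with $|\varphi|\le1$. An oracle answers with any number within $s$ of $\mathbb E_D\varphi$. Queries may be adaptive and randomized, and their computational cost is not restricted.*

For $R\in O(m)$, let $RD$ be the law of $(Rz,y)$ when $(z,y)\sim D$. Let $\bar D$ be the average of $RD$ over Haar measure.

**Definition 5 (Hidden distribution)** *$D$ is $\alpha$-hidden if the label under $\bar D$ is a fair coin independent of the point, and every bounded measurable $\varphi$ satisfies*
$$\mathbb E_R\big(\mathbb E_{RD}\varphi-\mathbb E_{\bar D}\varphi\big)^2\le\alpha^2\,\mathbb E_{\bar D}\varphi^2.\tag{2}$$

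By Jensen's inequality, a mixture of distributions that satisfy (2) also satisfies (2).

We use two known theorems. The first combines the matrix deviation inequality with Dudley's bound. In infinite dimensions, a standard Gaussian row means an isonormal process.

**Theorem 6 ([15], Theorems 8.1.3 and 9.1.1)** *Let $T$ lie in the ball of radius $4$ of a Hilbert space. Suppose it is covered by $(K/\epsilon)^n$ balls of radius $\epsilon$ for each $\epsilon\le1$, where $K\ge2$ and $n\geq1$. If $A$ has $m$ independent standard Gaussian rows, then with probability at least $0.999$,*
$$\sup_{\xi\in T}\big|\,|A\xi|/\sqrt m-|\xi|\,\big|\le C\sqrt{n\log K/m}.$$

**Theorem 7 (Wells [16]; see also [3])** *Let $f$ and $V$ be a function and a vector field on $E\subset\mathbb R^m$. Suppose that for all $z,z'\in E$,*
$$|f(z')-f(z)-\langle V(z),z'-z\rangle|\le K|z-z'|^2,\qquad |V(z)-V(z')|\le K|z-z'|.$$
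*Then there is $F:\mathbb R^m\to\mathbb R$ with $F=f$ and $\nabla F=V$ on $E$, whose gradient is $CK$-Lipschitz for an absolute constant $C$.*

We also use a consequence of Mehler's formula. Let $W,W'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm $\varrho$. If $F\in L^2$ is orthogonal to all polynomials of degree less than $n$, then
$$|\mathbb E\,F(W)F(W')|\le\varrho^n\,\mathbb EF(W)^2.\tag{3}$$

### 2.1 Remarks

The difficulty comes from not knowing the manifold. If the map $\Phi$ of an $\eta$-round pair is known, then $d+1$ queries of tolerance $\sqrt\eta/d$ estimate $\mathbb E[y\,\Phi^{-1}(z)]$. This locates the equator with error $O(\sqrt\eta)$.

The exponent in the lower bound is optimal up to a factor $\log d$. For $m=O(d)$ and fixed accuracy, Lemma 18 shows that a histogram with cells of diameter $c/\sqrt d$ succeeds. It uses $2^{O(d\log d)}$ queries of tolerance $2^{-O(d\log d)}$.

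## 3 Learning Smooth Cuts on an Unknown Manifold

Our main theorem separates samples from queries.

**Theorem 8** *For each $\eta\in(0,1)$ there are $C_1,c>0$ such that the following hold for all large $d$, with $m=\lceil C_1d\rceil$.*

*(a) For $\epsilon,\delta\in(0,1/2)$, a single learner using $d^{C/\epsilon^3}\log(1/\delta)$ samples has error at most $\epsilon$ with probability at least $1-\delta$, for every $\eta$-round pair in $\mathbb R^m$ and every cut in $\mathcal C_{1/600}$.*

*(b) There is an $\eta$-round pair in $\mathbb R^m$ with equatorial labels whose labeled distribution $D$ has the following property. For every algorithm making at most $2^{cd}$ queries of tolerance $2^{-cd}$, there are a rotation $R$ and an oracle for $RD$ on which its error is at least $\frac12-2^{-cd}$ with probability at least $1-2^{1-cd}$.*

**Proof:** Part (a) is a case of Theorem 10. Part (b) follows from Lemma 9 and Theorem 11. ■

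**Lemma 9** *Let $D$ be $\alpha$-hidden, with $\alpha\le1$.*

*(a) For every algorithm making at most $\alpha^{-1/2}$ queries of tolerance $\alpha^{1/2}$, there are a rotation $R$ and an oracle for $RD$ on which its error is at least $\frac12-\alpha^{1/2}$ with probability at least $1-2\alpha^{1/2}$.*

*(b) Let $K$ be a continuous, rotation invariant, positive definite kernel with $K(z,z)\le1$. Every $f$ in its Hilbert space satisfies $\mathbb E_D(1-yf(z))_+\ge1-\alpha\|f\|$.*

**Proof:** (a) The oracle answers $\mathbb E_{\bar D}\varphi$ whenever that answer is permitted. Fix the algorithm's coins and run it on these answers. This determines a list of queries and an output $h$, none of which depend on $R$. Append $\mathbf 1[h(z)\ne y]$ to the list; its mean under $\bar D$ is $\frac12$.

By (2) and Chebyshev's inequality, all listed means under $RD$ are within $\alpha^{1/2}$ of those under $\bar D$, except for a set of $R$ of measure at most $(\alpha^{-1/2}+1)\alpha$. Average over the coins and then choose $R$.

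(b) Let $(e_k)$ be an orthonormal basis of the Hilbert space. By invariance and (2),
$$\|\mathbb E_D\,yK(z,\cdot)\|^2=\mathbb E_R\sum_k\big(\mathbb E_{RD}\,ye_k(z)\big)^2\le\alpha^2\,\mathbb E_{\bar D}K(z,z)\le\alpha^2.$$
Hence $\mathbb E_D\,yf(z)\le\alpha\|f\|$. ■

**Theorem 10** *Let $d\ge2$, $\rho\ge1$ and $\epsilon,\delta\in(0,1/2)$. There is a learner, depending only on the numerical parameters, that uses*
$$m\,d^{\,C(\Lambda,\tau)(\rho/\epsilon)^3}\log(1/\delta)$$
*samples and has error at most $\epsilon$ with probability at least $1-\delta$, whenever $\Phi:S^d\to\mathbb R^m$ is $\Lambda$-regular, $\mathcal P\le\rho\,\Phi_*\sigma$, and the labels belong to $\mathcal C_\tau$.*

**Theorem 11** *For each $\eta\in(0,1)$ there are $C_1,c>0$ such that, for all large $d$, some $\eta$-round pair in $\mathbb R^{\lceil C_1d\rceil}$ with equatorial labels has a $2^{-cd}$-hidden labeled distribution.*

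The next theorem applies to any geometry.

**Theorem 12** *Let $\mathcal M_0$ lie in a ball of radius $B\ge2$ in $\mathbb R^{m_0}$, with $c(\mathcal M_0)\le1$ and labels in $\mathcal C_1$. Suppose that $\mathcal P_0$ has density at most $\rho$ with respect to the uniform probability measure, gives each class mass $\frac12$, and gives each Euclidean unit ball mass at most $1/N$. Let $\eta\in(0,1)$ and $m=\lceil(C_0m_0\log B/\eta)^4\rceil$, where $C_0$ is a large absolute constant. Assume $N\ge m^{32}$.*

*Then there are an embedding $\Phi:\mathcal M_0\to\mathbb R^m$ and a probability measure $\mathcal P\le(1+\eta)\Phi_*\mathcal P_0$ such that:*

- *the singular values of $D\Phi$ lie in $[1-\eta,1+\eta]$;*
- *the images of $\mathcal M_0$ and of the cut have condition number at most $C\sqrt{\log m}$;*
- *$\mathcal P$ has density at most $(1+\eta)\rho$, and its labeled distribution is $2N^{-1/256}$-hidden.*

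To go beyond statistical queries we need an assumption. Let $A$ be an $m\times(d+1)^9$ matrix of independent standard Gaussians, and put
$$G(x)=Ax^{\otimes9}.\tag{4}$$
The coordinates of $G$ are independent Gaussian fields on $S^d$ with covariance $\langle x,x'\rangle^9$. In the next two statements, algorithms may use real arithmetic and sample Gaussians.

**Conjecture 13 (Noisy tensor sensing)** *Fix $a>0$ and $C_1\ge1$, and let $m=\lceil C_1d\rceil$. Let $x^*\sim\sigma$ and $g\sim N(0,I_m)$ be independent of each other and of $A$. No polynomial-time algorithm distinguishes $(A,\,G(x^*)+ag)$ from $(A,\sqrt{1+a^2}\,g)$ with advantage $1/20$ for all large $d$.*

The low-degree evidence in [12] suggests that problems of this type remain hard until $m$ is about $d^{9/2}$.

**Theorem 14** *Assume Conjecture 13 and fix $\eta\in(0,1)$. No learner whose training and prediction take time polynomial in $d$ and $m$ has expected error at most $1/20$ on all $\eta$-round pairs with equatorial labels.*

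### 3.1 Overview of the Proof of Theorem 11

1. A measure on a sphere satisfies (2) if all its nonconstant spherical harmonics are small.
2. Suppose its first $2j$ harmonics merely decay geometrically. Then a small reweighting makes all of them exponentially small in $j$ (Lemma 15).
3. The random map $G$ embeds $S^d$ as a nearly round sphere in $\mathbb R^{O(d)}$ (Lemma 16).
4. Two random points of $S^d$ are almost orthogonal, so the values of $G$ at them are almost independent. This gives geometric decay up to degree $cd$ on most level sets of $|G|$ (Lemma 17).
5. We reweight each of these level sets separately. The manifold does not move, so its condition number stays bounded.

### 3.2 Removing harmonics by reweighting

Let $m\ge3$, and let $u$ be the uniform probability measure on $S^{m-1}$. Let $H_i\subset L^2(u)$ be the space of spherical harmonics of degree $i$, and $n_i$ its dimension. Its reproducing kernel is $n_iQ_i(\langle\omega,\omega'\rangle)$, where $Q_i$ is the Gegenbauer polynomial with $Q_i(1)=1$.

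For a finite measure $\nu$, define $\ell_i\in H_i$ by $\int h\,d\nu=\int h\ell_i\,du$ for all $h\in H_i$. Put
$$a_i(\nu)^2=\frac{\|\ell_i\|_2^2}{n_i}=\iint Q_i(\langle\omega,\omega'\rangle)\,d\nu\,d\nu .$$
Then $\|\ell_i\|_\infty\le n_ia_i(\nu)$. If $\nu$ is a probability measure and $f=\sum f_i$ with $f_i\in H_i$, Schur orthogonality gives
$$\mathbb E_R\Big(\int f(R\omega)\,d\nu-\int f\,du\Big)^2=\sum_{i\ge1}a_i(\nu)^2\|f_i\|_2^2.$$
Thus $\nu$, placed on a centered sphere of any radius and given a constant label, satisfies (2) with $\alpha=\sup_{i\ge1}a_i(\nu)$.

**Lemma 15 (Reweighting)** *Let $0<\theta\le1/8$ and let $j\ge2$ be even. Suppose that a probability measure $\nu$ on $S^{m-1}$ satisfies $n_ia_i(\nu)\le\theta^i$ for $1\le i\le2j$. Then there is a probability measure $\nu'\le(1+4\theta)\nu$, depending measurably on $\nu$, with*
$$\sup_{i\ge1}a_i(\nu')\le2\max\{(2\theta)^j,\ (j/m)^{j/4}\}.$$

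**Proof:** Put $L=\sum_{i=0}^{2j}\ell_i$, where $\ell_0=1$. Polynomials of degree at most $2j$ have the same integral under $\nu$ and under $L\,du$. We invert $L$ approximately by setting
$$w_0=1,\qquad w_k=-\sum_{i=1}^k\ell_iw_{k-i},\qquad w=\sum_{k=0}^jw_k.$$
Since $|\ell_i|\le\theta^i$, induction gives $\deg w_k\le k$ and $|w_k|\le(2\theta)^k$. In particular $|w-1|\le3\theta$.

Group the terms $w_k\ell_i$ of $wL$ by $n=k+i$. The groups with $1\le n\le j$ vanish. Each later group is at most $2(2\theta)^n$ in absolute value. Therefore
$$|wL-1|\le(2\theta)^j .$$
It follows that $\int w\,d\nu\ge1-4\theta^2$. Hence $\nu'=w\nu/\int w\,d\nu$ is a probability measure bounded by $(1+4\theta)\nu$.

For $h\in H_i$ with $1\le i\le j$, we have $\int hw\,d\nu=\int h(wL-1)\,du$. This gives $a_i(\nu')\le2(2\theta)^j$.

For $i>j$ we use Laplace's formula $Q_i(t)=\mathbb E\big(t+\sqrt{-1}\sqrt{1-t^2}\,\xi\big)^i$, where $\xi$ is one coordinate of a uniform point of $S^{m-2}$. It gives
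$$|Q_i(t)|\le U(t):=\mathbb E\big(t^2+(1-t^2)\xi^2\big)^{j/2}.$$
The polynomial $U$ has degree at most $j$ and is nonnegative on $[-1,1]$. Consequently
$$a_i(\nu')^2\le(1+4\theta)^2\iint U\,d\nu\,d\nu\le(1+4\theta)^2\|L\|_\infty^2\iint U\,du\,du\le4\int(\omega_1^2+\omega_2^2)^{j/2}du.$$
The variable $\omega_1^2+\omega_2^2$ has law $\mathrm{Beta}(1,m/2-1)$, so the last integral is at most $(j/m)^{j/2}$. ■

### 3.3 A random nearly round sphere

With $G$ as in (4), let $\Phi=G/(3\sqrt m)$. Define
$$J(x)=\det\big(D\Phi(x)^TD\Phi(x)\big)^{1/2},\qquad\beta(x)=\mathbf 1[J(x)\ge(1-\theta)\mathbb EJ].$$
The mean $\mathbb EJ$ does not depend on $x$. The map $\Phi$ is odd and $\beta$ is even.

**Lemma 16 (Geometry)** *Let $\theta$ be small and $m\ge C(\theta)d$. The following hold together with probability at least $0.99$.*

*(a) For every subspace $E\subset\mathbb R^{d+1}$ of dimension at most $4$, the map $A/\sqrt m$ preserves norms on $E^{\otimes9}$ within a factor $1\pm\theta$.*

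*(b) $\Phi$ is $6$-regular. The singular values of $D\Phi$ and the sectional curvatures of its image are $1\pm C\theta$.*

*(c) $\sigma(\beta=0)\le\theta$, and $\Phi_*(\beta\sigma)$ is at most $1+3\theta$ times the uniform probability measure on $\Phi(S^d)$.*

**Proof:** (a) The unit tensors in question have the form $V^{\otimes9}T$, where $V:\mathbb R^4\to\mathbb R^{d+1}$ is an isometry and $T\in(\mathbb R^4)^{\otimes9}$ is a unit tensor. They form a $C$-Lipschitz image of a bounded set in $O(d)$ dimensions. Apply Theorem 6.

(b) Write $\Phi=A\Xi/\sqrt m$ with $\Xi(x)=x^{\otimes9}/3$. Along a unit speed great circle, $\langle\Xi(s),\Xi(s')\rangle=\cos^9(s-s')/9$. Hence $|\Xi|=1/3$, $|\Xi'|=1$ and $|\Xi''|=5$. With $t=\langle x,x'\rangle$,
$$\frac{|\Xi(x)-\Xi(x')|^2}{|x-x'|^2}=\frac{1-t^9}{9(1-t)}\in\Big[\frac1{18},1\Big].$$
Part (a) now gives regularity and the bound on singular values.

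The map $\Xi$ is an isometric immersion, so its covariant Hessian is normal and satisfies the Gauss equation with curvature $1$. For unit tangent vectors $v,v',v''$ at $x$, apply (a) to the span of $x,v,v',v''$. Inner products among the corresponding first and second derivatives change by $O(\theta)$. Thus the tangential part of $\nabla^2\Phi(v,v')$ is $O(\theta)$, and the Gauss equation gives curvature $1\pm C\theta$.

(c) The matrix $\sqrt m\,D\Phi(x)$ is a standard Gaussian $m\times d$ matrix. So $J(x)$ is distributed as a constant times a product of independent chi variables with $m,\dots,m-d+1$ degrees of freedom. Each has variance at most $1$, whence
$$\frac{\mathbb EJ^2}{(\mathbb EJ)^2}\le\prod_{k=0}^{d-1}\frac{m-k}{m-k-1}=\frac m{m-d}.$$
For $m/d$ large, the inequalities of Chebyshev and Markov give $\sigma(\beta=0)\le\theta$ and $\int J\,d\sigma\le(1+\theta)\mathbb EJ$ with probability at least $0.999$. The density of $\Phi_*(\beta\sigma)$ with respect to the uniform probability measure is $(\beta/J)\int J\,d\sigma\le(1+\theta)/(1-\theta)$. ■

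### 3.4 Harmonics of the random sphere

Let $S^+=\{x\in S^d:x_1>0\}$. Let $\mu$ be the image under $G$ of the measure $2\beta\mathbf 1_{S^+}\sigma$, and let $\chi$ be the law of the norm of a standard Gaussian vector in $\mathbb R^m$.

Almost surely $|G|^2$ is a nonconstant analytic function, so the radial marginal of $\mu$ is absolutely continuous. In polar coordinates $z=r\omega$ we can therefore write
$$d\mu=d\mu_r(\omega)\,d\chi(r),$$
where $\mu_r$ is a finite measure on $S^{m-1}$. Denote its mass by $\lambda(r)$.

**Lemma 17 (Decay)** *For all large $d$ and all $i\ge1$,*
$$\mathbb E\int a_i(\mu_r)^2\,d\chi(r)\le(Ci/d)^{7i/2}.$$

**Proof:** In an orthonormal tangent frame, $W_x=(G(x),DG(x)/3)$ is a standard Gaussian vector. Let $\varrho(t)$ be the norm of the cross-covariance of $W_x$ and $W_{x'}$, where $t=\langle x,x'\rangle$. For one coordinate of $G$ and unit tangent vectors $v,v'$, the covariances are
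$$t^9,\qquad3t^8\langle x,v'\rangle,\qquad3t^8\langle v,x'\rangle,\qquad t^8\langle v,v'\rangle+8t^7\langle v,x'\rangle\langle x,v'\rangle .$$
Hence $\varrho(t)\le16|t|^7$.

We also need to keep $\varrho$ away from $1$. Choose frames adapted to the great circle through $x$ and $x'$. For one coordinate, the cross-covariance splits into $t^8I_{d-1}$ and a $2\times2$ block $B$. The entries of $B$ are trigonometric polynomials in the angle between $x$ and $x'$, and do not depend on $d$.

Now $1-\|B\|^2\ge\det(I-B^TB)$, and the right side is the covariance determinant of the two values and the two derivatives along the circle. It is positive for angles in $(0,\pi)$, because a binary form of degree $9$ can have prescribed values and derivatives at two nonproportional points. Being a trigonometric polynomial, it vanishes to finite order at the endpoints. So $1-\varrho(t)^2\ge c(1-t^2)^K$ for an absolute constant $K$.

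For independent $x,x'\sim\sigma$, the variable $t$ has density proportional to $(1-t^2)^{d/2-1}$. Thus $\mathbb E(1-t^2)^{-2K}\le C$ for large $d$, and $\mathbb Et^{2k}\le(2k/d)^k$. The Cauchy–Schwarz inequality gives
$$\mathbb E\,\frac{\varrho(t)^i}{1-\varrho(t)^2}\le C\,16^i(14i/d)^{7i/2}.\tag{5}$$

Let $(\phi_l)_{l\ge0}$ be the orthonormal basis of $L^2(\chi)$ obtained from the Laguerre functions $r^iL_l^{(i+m/2-1)}(r^2/2)$. For a unit vector $h\in H_i$, the function $h(\omega)\phi_l(r)$ is a unit vector in the Hermite space of degree $i+2l$ on $\mathbb R^m$.

The weight $\beta(x)$ depends only on $DG(x)$, which is independent of $G(x)$. So $(h\phi_l)(G(x))\,\beta(x)$, as a function of $W_x$, has norm at most $1$ and is orthogonal to polynomials of degree less than $i+2l$. By (3),
$$\mathbb E\sum_{l\ge0}\Big(\int h\phi_l\,d\mu\Big)^2\le4\sum_{l\ge0}\mathbb E\,\varrho(t)^{i+2l}=4\,\mathbb E\,\frac{\varrho(t)^i}{1-\varrho(t)^2}.$$

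The integrals on the left are the coefficients of $r\mapsto\int h\,d\mu_r$, a compactly supported function in $L^1(\chi)$. They are almost surely square summable. The $L^2(\chi)$ function with these coefficients equals this function, since signed measures with exponential moments are determined by their moments. Parseval's identity therefore applies. Averaging over an orthonormal basis of $H_i$ and using (5) proves the lemma. ■

### 3.5 Proof of Theorem 11

Choose $\theta$ small in terms of $\eta$, and take $m=\lceil C_1d\rceil$ as in Lemma 16. Let $j$ be the largest even integer not exceeding $c_1d$, where $c_1$ is chosen below. Put
$$Y(r)=\sum_{i=1}^{2j}\theta^{-2i}n_i^2\,a_i(\mu_r)^2.$$
We have $n_i\le(2em/i)^i$ for $i\le m$. Lemma 17 gives
$$\mathbb E\int Y\,d\chi\le\sum_{i=1}^{2j}\Big(C\theta^{-2}C_1^2\,(i/d)^{3/2}\Big)^i .$$
Take $c_1$ so small that each base is at most $\frac12$ and $j\le m/2$. The sum then tends to $0$ as $d\to\infty$, by dominated convergence. For large $d$ we can thus fix $A$ so that Lemma 16 holds and $\int Y\,d\chi\le\theta^2$.

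Call $r$ *good* if $\lambda(r)>0$ and $Y(r)\le\lambda(r)^2$. The other radii carry $\mu$-mass at most $\int\sqrt Y\,d\chi\le\theta$. So the good radii carry mass $Z\ge1-2\theta$.

For good $r$, the measure $\nu_r=\mu_r/\lambda(r)$ satisfies the hypothesis of Lemma 15. Define a probability measure on $\mathbb R^m$ by
$$d\mu'=Z^{-1}\mathbf 1_{\rm good}(r)\,\lambda(r)\,d\nu_r'(\omega)\,d\chi(r).$$
Then $\mu'\le(1+C\theta)\mu$. Let $\mathcal P_+$ be $\mu'$ scaled by $1/(3\sqrt m)$, and let $\mathcal P_-$ be its reflection in the origin. Since $\Phi$ is odd, these are carried by the images of the two hemispheres.

Their average $\mathcal P$ is at most $(1+C\theta)\Phi_*(\beta\sigma)$. By Lemma 16, the pair $(\Phi,\mathcal P)$ is $\eta$-round.

With equatorial labels, the labeled distribution is a mixture of scaled copies of the $\nu_r'$ and their reflections, each with a constant label. It therefore satisfies (2) with
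$$\alpha=2\max\{(2\theta)^j,(j/m)^{j/4}\}\le2^{-cd}.$$
The two classes have equal mass and the same radial law. So the label under $\bar D$ is an independent fair coin. ■

### 3.6 Proof of Theorem 10

In this subsection, constants may depend on $\Lambda$ and $\tau$. Let $\mathbb B\subset\mathbb R^m$ be the centered ball of radius $\Lambda$. It contains all the manifolds under consideration.

**Lemma 18 (Defining function)** *For each $\Lambda$-regular $\Phi$ and each cut in $\mathcal C_\tau$, there is $F:\mathbb B\to\mathbb R$ whose sign gives the labels on $\mathcal M\setminus\Sigma$, such that $|\nabla F|\le C$, $\nabla F$ is $C$-Lipschitz, and*
$$\sigma\big(|F\circ\Phi|\le t/\sqrt d\big)\le Ct\qquad\text{for all }t>0.\tag{6}$$

**Proof:** If $\Sigma$ is empty, take $F=\pm1$. Otherwise let $\mathbf n(z)\in T_z\mathcal M$ be the unit normal to $\Sigma$ that points to the positive side.

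By (1), $|\langle\mathbf n(z),z'-z\rangle|\le|z-z'|^2/(2\tau)$ on $\Sigma$. The derivative of $\mathbf n$ along $\Sigma$ is bounded by $c(\Sigma)+c(\mathcal M)$. Points of $\Sigma$ within distance $\tau/2$ are joined in $\Sigma$ by a path of at most twice their distance [14, Proposition 6.3]. Hence $\mathbf n$ is $C$-Lipschitz. Theorem 7 gives $F_1$ with $F_1=0$ and $\nabla F_1=\mathbf n$ on $\Sigma$.

Let $z\in\mathcal M$ have label $y$ and geodesic distance $s\le C$ from $\Sigma$. Following a shortest geodesic gives $z=z_0+ys\,\mathbf n(z_0)+O(s^2)$ for some $z_0\in\Sigma$. So $yF_1(z)\ge s-Cs^2$. This is at least $s/2$ when $s\le s_0$, for a constant $s_0>0$.

The positive points with $s\ge s_0$ are at Euclidean distance at least $c$ from the closed negative side. Apply Theorem 7 with zero gradients to obtain $F_+$ equal to $1$ on the first set and $0$ on the second. Define $F_-$ symmetrically. For a large constant $C'$, the function
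$$F=F_1+C'(F_+^2-F_-^2)$$
satisfies $yF\ge s/2$ on $\mathcal M$. It has the required derivative bounds on $\mathbb B$, and $\nabla F=\mathbf n$ on $\Sigma$.

Put $f=F\circ\Phi$. Its gradient is bounded by $C$, and its Hessian has operator norm at most $C$ almost everywhere. On its zero set, $|\nabla f|\ge1/\Lambda$. Since $|f|\ge s/2$, it follows that $|\nabla f|\ge c$ wherever $|f|\le c$. Bochner's identity gives
$$\int(\Delta f)^2d\sigma=\int\|\nabla^2f\|_{HS}^2\,d\sigma+(d-1)\int|\nabla f|^2d\sigma\le Cd .$$
Let $0<b\le c$, and let $\psi$ be truncation to $[-b,b]$. Integration by parts yields
$$c^2\sigma(|f|<b)\le\int\psi'(f)|\nabla f|^2d\sigma=-\int\psi(f)\,\Delta f\,d\sigma\le Cb\sqrt d .$$
This proves (6), which is trivial for larger $t$. ■

The margin in (6) is only of order $d^{-1/2}$. We will nevertheless need a cover at constant accuracy only, because we cover the *gradients* of the defining functions.

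To each map $\Phi$ and cut, associate
$$V=(\Phi,\ \nabla F\circ\Phi):S^d\to\mathbb R^{2m}.$$
This map is bounded and $C$-Lipschitz, so $\int\|DV\|_{HS}^2\,d\sigma\le Cd$. Spherical harmonics on $S^d$ of degree greater than $k$ have eigenvalue at least $kd$. Thus $V$ is within $\sqrt{C/k}$ in $L^2(\sigma)$ of a fixed space of dimension at most $2m(d+2)^k$.

Take $k=\lceil C/\gamma^2\rceil$. The set of all such $V$ can be divided into $M$ parts of $L^2$ diameter at most $\gamma$, where
$$\log M\le2m(d+2)^k\log(C/\gamma).$$
Choose one pair $(\Phi',F')$ from each part. Let $\mathcal H$ consist of the classifiers $\operatorname{sign}(F'-b)$, over all chosen $F'$ and all $b\in\mathbb R$.

Let $(\Phi,F)$ be arbitrary, and let $(\Phi',F')$ represent its part. Then
$$\|(\nabla F-\nabla F')\circ\Phi\|_2\le\|\nabla F\circ\Phi-\nabla F'\circ\Phi'\|_2+C\|\Phi-\Phi'\|_2\le C\gamma .$$
The Poincaré inequality on $S^d$ gives a number $b$ with
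$$\|(F-F'+b)\circ\Phi\|_2\le C\gamma/\sqrt d .$$
By (6) and Chebyshev's inequality, $\operatorname{sign}(F'-b)$ has error at most $C\rho(t+\gamma^2/t^2)$ under $\mathcal P$, for every $t>0$. Set $t=\gamma^{2/3}$ and $\gamma=c(\epsilon/\rho)^{3/2}$. The error is then at most $\epsilon/2$.

The class $\mathcal H$ induces at most $M(n+1)$ labelings of $n$ points. By the Vapnik–Chervonenkis inequality, empirical risk minimization over $\mathcal H$ has error at most $\epsilon$ with probability at least $1-\delta$ once $n\ge C\epsilon^{-2}\log(M/(\epsilon\delta))$. Since $k\le C(\rho/\epsilon)^3$, the theorem follows. ■

### 3.7 Proof of Theorem 12

Let $q=16\log m$. Let $\Xi$ be the feature map of the kernel $K(x,x')=e^{-q|x-x'|^2/2}$ on the given ball of $\mathbb R^{m_0}$. For unit $v$, the vectors
$$\Xi(x),\qquad q^{-1/2}D\Xi(x)v,\qquad q^{-1}D^2\Xi(x)(v,v)$$
have norms $1$, $1$ and $\sqrt3$. They are $C$-Lipschitz functions of $(\sqrt q\,x,v)$.

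Apply Theorem 6 to these vectors and their pairwise sums and differences. With probability at least $0.999$, the map $A/\sqrt m$ preserves all their inner products up to
$$\zeta=C\sqrt{m_0\log(Bq)/m}\le c\eta/m_0,$$
where $c$ is small if $C_0$ is large.

Put $\Psi=A\Xi/|A\Xi|$ and $\Phi=\Psi/\sqrt q$. Throughout the ball,
$$|D\Phi\,v|=1\pm C\zeta,\qquad\|D^2\Phi\|\le C\sqrt q,\qquad q|\Phi(x)-\Phi(x')|^2=2-2K(x,x')\pm C\zeta .$$
The Jacobian of $\Phi$ on $\mathcal M_0$ is therefore $1\pm\eta/10$.

We bound the ratio in (1) for the image of $\mathcal M_0$; the same argument applies to the cut. Let $c_0$ be a small absolute constant.

- If $|x-x'|\le c_0/\sqrt q$, Taylor's formula gives $|\Phi(x)-\Phi(x')|\ge|x-x'|/2$. Together with $c(\mathcal M_0)\le1$, it bounds the numerator by $C\sqrt q\,|x-x'|^2$.
- Otherwise $|\Phi(x)-\Phi(x')|\ge c/\sqrt q$, and the ratio is at most $2/|\Phi(x)-\Phi(x')|$.

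So $\Phi$ is an embedding, and both condition numbers are at most $C\sqrt q$.

Let $\nu$ be the image under $\Psi$ of either class-conditional distribution. For $h\in H_i$, the function $h(z/|z|)$ is orthogonal in Gaussian space to polynomials of degree less than $i$. For independent $x,x'$ from that class, (3) gives
$$\mathbb E\,a_i(\nu)^2\le\mathbb E\,K(x,x')^i\le m^{-8i}+2/N .$$

Let $j\ge2$ be the largest even integer with $m^{16j}\le N$, and take $\theta=1/m$. Since $n_i\le m^i$,
$$\mathbb E\sum_{i=1}^{2j}\theta^{-2i}n_i^2\,a_i(\nu)^2\le3\sum_{i\ge1}m^{-4i}<0.01 .$$
So some $A$ satisfies the geometric bounds and, for both classes, the hypothesis of Lemma 15. Reweight each class by that lemma and scale by $1/\sqrt q$ to obtain $\mathcal P$. The density bounds follow from the bound on the Jacobian.

Covering the ball by unit balls shows that $N\le(3B)^{m_0}$, so $j\le\sqrt m$. Also $m^{32j}>N$. Hence (2) holds with $\alpha\le2m^{-j/8}\le2N^{-1/256}$. Both classes lie on one centered sphere, so the label under $\bar D$ is an independent fair coin. ■

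### 3.8 Proof of Theorem 14

Suppose that such a learner exists. There is $b\ge1$ such that it uses at most $n=d^b$ samples when $m=O(d)$ and $d$ is large. We add to $G$ a field of high degree, which polynomially many samples cannot tell from independent noise.

Fix an integer $p>3b+11$ and a small $\theta$, and put $a=\theta/p$. Let $G'$ be an independent field as in (4), but of degree $p$. Set
$$\Phi=(G+aG')/(3\sqrt m).$$
This is a Gaussian image of $(x^{\otimes9}\oplus ax^{\otimes p})/3$. The second summand and its first two derivatives are $O(\theta)$, and the induced metric is a constant multiple of the round one. The proof of Lemma 16 thus applies, with the spaces $E^{\otimes9}\oplus E^{\otimes p}$, when $m=\lceil C_1d\rceil$ and $C_1$ is large in terms of $\theta$ and $p$. With probability at least $0.99$, the map $\Phi$ and the normalized measure $\Phi_*(\beta\sigma)$ form an $\eta$-round pair.

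*The ideal experiment.* For each coordinate $i\le d+1$, draw $4n$ points from $\sigma$ and keep those with $\beta=1$. Train the learner on the images of the first $n$ kept points, labeled by $\operatorname{sign}x_i$, and call its output $h_i$. For an independent $x^*\sim\sigma$, put
$$\hat x=\big(h_i(\Phi(x^*))\big)_{i\le d+1}\big/\sqrt{d+1}.$$
Each coordinate has the wrong sign with probability at most $1/20+\theta+0.01+o(1)\le0.09$.

The variable $\sqrt{d+1}\,|x_i^*|$ has second moment $1$ and mean at least $\sqrt{2/\pi}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle\hat x,x^*\rangle\ge\sqrt{2/\pi}-2\sqrt{0.09}>0.19 .$$
So $\langle\hat x,x^*\rangle\ge0.1$ with probability at least $0.1$.

*The simulation.* The experiment uses only the values and first derivatives of $G'$ at $O(d^{b+1})$ points. With probability $1-o(1)$, all inner products between distinct points are at most $d^{-1/3}$ in absolute value. After normalization, these $O(d^{b+3})$ Gaussian variables then have correlations $O(d^{-(p-2)/3})$.

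By the choice of $p$, their covariance matrix is within $o(1)$ of the identity in Hilbert–Schmidt norm. Replacing them by independent Gaussians therefore changes the experiment by $o(1)$ in total variation. The modified experiment can be run in polynomial time from $A$ and $z=G(x^*)+ag$, with $z/(3\sqrt m)$ in place of $\Phi(x^*)$.

*The test.* On input $(A,z)$, compute $\hat x$ in this way. Accept if $\langle G(\hat x),z\rangle/m\ge10^{-10}$.

Dudley's bound gives $\mathbb E\sup_x|\langle G(x),g\rangle|\le C\sqrt{md}$. For large $C_1$, this supremum is at most $10^{-11}m$ with probability at least $0.99$. So the test accepts $z=\sqrt{1+a^2}\,g$ with probability at most $0.01$.

If instead $z=G(x^*)+ag$, Lemma 16(a) gives
$$\langle G(\hat x),G(x^*)\rangle/m\ge\langle\hat x,x^*\rangle^9-C\theta .$$
For $\theta$ small enough, the test accepts with probability at least $0.1-0.02-o(1)$. Its advantage exceeds $1/20$ for all large $d$, contradicting Conjecture 13. ■
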